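# Minimax Rates and a Root-n Threshold for Dynamic Combination of Autoregressions under β-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bühlmann and Ferrari (2003) combine local autoregressions using weights from a fitted variable length Markov chain. They prove consistency of the least squares estimator, without a rate, assuming geometric β-mixing, a compact parameter space and separation conditions on the context tree. We determine the rate for a fixed quantizer and a nonsingular Gram matrix, without compactness or separation.

Under polynomial β-mixing with exponent above one and moments of order $\nu>2$, $\nu\ne4$, their estimator has error $O_P((\log n)^{-\alpha})$, where $\alpha=\min(1/2,1-2/\nu)$, provided that the depth bound is at least of order $\log n$. For local models of positive order this rate is minimax, even under geometric mixing.

Suppose further that mixing is geometric, that conditional moments of order above four are bounded, and that conditional means forget the quantized past uniformly at rate $\rho^j$. With $N$ quantization levels, a corrected estimator is then $\sqrt n$-consistent and asymptotically normal if $N\rho^4<1$. If $N\rho^4>1$, no estimator is uniformly $\sqrt n$-consistent.

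Heading: Rates for dynamic combination

## 1 Introduction

A nonlinear time series can be predicted by averaging simple local models with weights that respond to the past. In the DC-AR model of Bühlmann and Ferrari (2003), a stationary series $Y_t$ is quantized to $X_t\in\{0,\dots,N-1\}$ and predicted by

$$\mu_t(\theta)=\sum_{x=0}^{N-1}\Big(\phi_{x,0}+\sum_{j=1}^p\phi_{x,j}Y_{t-j}\Big)\,\mathbb P[X_t=x\mid X_{t-1},X_{t-2},\dots].\tag{1.1}$$

The weights are fitted by the context algorithm (Rissanen, 1983; Bühlmann and Wyner, 1999), and the coefficients $\theta$ by least squares. Theorem 3.1 of Bühlmann and Ferrari shows convergence to the best parameter $\theta_*$. Its proof uses uniform convergence of the weights (Ferrari and Wyner, 2003), and so needs their condition (B3): contexts must be neither too rare nor too similar to their parents. The authors expect a rate slower than $n^{-1/2}$ but do not derive one.

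Later work gives finite sample bounds for the weights. Belloni and Oliveira (2017) obtain uniform rates for a different pruning rule, assuming polynomial β-mixing and continuity of the transition probabilities; see also Oliveira (2015). Garivier and Lerasle (2011) prove oracle inequalities for penalized likelihood, for example under geometric φ-mixing. These bounds contain an approximation error that has to be controlled separately. We know of no earlier rate, lower bound or limit law for estimating $\theta_*$.

We show that mixing and moments alone give a rate for the original estimator (Theorem 3.1), and that no estimator has a better worst case rate (Theorem 3.2). We then find how fast the remote past must be forgotten for $\sqrt n$-estimation to be possible (Theorems 4.1 and 4.2).

The latter threshold is the analogue of the smoothness threshold $1/4$ for nonlinear functionals of independent data (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008). Our corrected estimator adapts the double cross-fitting of Newey and Robins (2018), in the nearest neighbour form of McClean et al. (2024), to a cubic functional of an infinite past.

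## 2 Discretization and the context algorithm

Fix a nonrandom quantizer $q:\mathbb R\to\mathcal X=\{0,\dots,N-1\}$, $N\ge2$. Put $X_t=q(Y_t)$ and $\mathcal G_{t}=\sigma(X_u:u\le t)$. Let $I_t$ be the vector with components $I_{t,x}=1_{[X_t=x]}$, and let

$$P_t=\mathbb E[I_t\mid\mathcal G_{t-1}],\qquad P_t^{(k)}=\mathbb E[I_t\mid X_{t-1},\dots,X_{t-k}].$$

We write $|\cdot|$ for the Euclidean norm and for the length of a word, and KL for Kullback–Leibler divergence.

### 2.1 The fitted weights

Words list the most recent letter first, so that $wu$ extends its parent $w$ by an older letter $u$. Define

$$w_j(t)=(X_{t-1},\dots,X_{t-j}),\qquad A_w=\{t:|w|<t\le n,\ w_{|w|}(t)=w\}.$$

Let $n_w=\operatorname{card}(A_w)$, and let $\hat p_w$ be the average of $I_t$ over $A_w$. The word $w$ occurs $n_w^+=n_w+1_{[w_{|w|}(n+1)=w]}$ times in the sample.

The context algorithm starts from the tree of all words with $n_w^+\ge2$. It repeatedly deletes leaves $wu$ for which

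$$\Delta_{wu}=n_{wu}^+\,\mathrm{KL}(\hat p_{wu},\hat p_w)<K_n.$$

Let $\hat\tau$ be the set of all surviving nodes. Given a depth bound $d_n\le\infty$, let $\hat c_t$ be the longest word $w_j(t)\in\hat\tau$ with $j\le\min(d_n,t-1)$. The fitted weights are $\hat P_t=\hat p_{\hat c_t}$.

### 2.2 Accuracy of the weights

Let $\delta_k=\mathbb E\,\mathrm{KL}(P_t,P_t^{(k)})$. This is the conditional entropy of order $k$ minus the entropy rate, so it decreases to zero for every stationary process. The next two results are proved in Appendix A.

**Proposition 2.1** *Let $\{X_t\}$ be stationary, $n\ge4$, $(2N+2)\log n\le K_n\le C_K\log n$ and $1\le k\le\min(d_n,n-1)$. Put $a^2=\delta_k+N^k\log(n)/n$. For every $\gamma>0$ there is $C=C(\gamma,N,C_K)$ such that, with probability at least $1-\gamma-2N/n$,*

$$n^{-1}\operatorname{card}\{k<t\le n:|\hat P_t-P_t|>z\}\le Ca^2/z^2\quad\text{for all }z>0.\tag{2.1}$$

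Let $\beta(g)$ be the β-mixing coefficient between $\{Y_t:t\le0\}$ and $\{Y_t:t\ge g\}$.

**Lemma 2.2** *If $\{Y_t\}$ is stationary and $\beta(g)\le C_\beta g^{-a_\beta}$ with $a_\beta>1$, then $\sum_k\delta_k\le C(N,C_\beta,a_\beta)$. In particular, $\delta_k\le C/k$ and $k\delta_k\to0$.*

## 3 Dynamic combination: estimation and rates

### 3.1 Estimation

Put $W_t=(1,Y_{t-1},\dots,Y_{t-p})^T$ and $Z_t=P_t\otimes W_t$, so that $\mu_t(\theta)=Z_t^T\theta$. The mean squared prediction error is minimized by

$$\theta_*=G^{-1}b,\qquad G=\mathbb E[Z_tZ_t^T],\quad b=\mathbb E[Z_tY_t].$$

The estimator $\hat\theta_{LS}$ is any minimizer over $\mathbb R^{N(p+1)}$ of

$$\sum_{t=s+1}^n\big(Y_t-(\hat P_t\otimes W_t)^T\theta\big)^2.$$

The parameter $\theta'$ of Bühlmann and Ferrari is a fixed invertible linear function of $\theta$, so our results apply to it as well. We use the following assumptions.

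- **(A1)** $\{Y_t\}$ is stationary and $\beta(g)\le C_\beta g^{-a_\beta}$ for some $a_\beta>1$.
- **(A1′)** $\{Y_t\}$ is stationary and $\beta(g)\le C_\beta e^{-c_\beta g}$ for some $c_\beta>0$.
- **(A2)** $\mathbb E|Y_t|^\nu\le C_Y$ for some $\nu>2$.
- **(A3)** The smallest eigenvalue of $G$ is at least $\lambda>0$.
- **(C)** $d_n\to\infty$ or $d_n=\infty$. For large $n$, $(2N+2)\log n\le K_n\le C_K\log n$ and $p\le s\le n/\log n$. The index $s$ may be random.

Nonsingularity of $G$ is equivalent to uniqueness of the unconstrained minimizer $\theta_*$, and is implicit in the original theorem. Condition (C) covers the tuning used there.

### 3.2 Theoretical properties of least squares

Throughout, $\alpha=\min(1/2,\,1-2/\nu)$.

**Theorem 3.1** *Assume (A3) and (C).*

*(i) If $\{Y_t\}$ is stationary and ergodic with $\mathbb EY_t^2<\infty$, then $\hat\theta_{LS}\to\theta_*$ in probability.*

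*(ii) Under (A1) and (A2) with $\nu\ne4$,*

$$|\hat\theta_{LS}-\theta_*|=O_P\big(\min(d_n,\log n)^{-\alpha}\big),$$

*uniformly over all processes satisfying (A1)–(A3) with given constants. For a fixed process, $O_P$ can be replaced by $o_P$.*

For $\nu=4$, the theorem gives every exponent below $1/2$.

Call $q$ *regular* if each cell $q^{-1}(x)$ contains an open interval and some cell contains a half-line. Quantizing $y$ at distinct thresholds, or $y^2$ at distinct positive thresholds, gives a regular $q$.

**Theorem 3.2** *Let $q$ be regular, $\nu>2$ and $p\ge0$, with $p\ge1$ if $\nu<4$. There are constants in (A1′), (A2) and (A3), and a constant $c>0$, such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup\ \mathbb P\big[|\tilde\theta-\theta_*|\ge c(\log n)^{-\alpha}\big]\ge1/2.$$

*The infimum is over all estimators based on $Y_1,\dots,Y_n$, and the supremum is over all processes satisfying these assumptions.*

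The proofs are in Appendix B. When both theorems apply and $d_n$ is at least of order $\log n$, least squares is minimax rate optimal, and geometric mixing gives no better rate than polynomial mixing. This optimality refers to classes defined by mixing, moments and (A3). The least favourable processes depend on $n$, and condition (B3) is not imposed on them.

## 4 Geometric forgetting and root-n estimation

Faster uniform rates therefore need a further assumption. Let $U_t=W_t(W_t^T,Y_t)$, a $(p+1)\times(p+2)$ matrix.

- **(A4)** There are $\nu>4$, $\rho\in(0,1)$ and $C_0$ such that, almost surely, $\mathbb E[|Y_{t-j}|^\nu\mid\mathcal G_{t-1}]\le C_0$ for $0\le j\le p$, and
$$\big|\mathbb E[(I_t,U_t)\mid\mathcal G_{t-1}]-\mathbb E[(I_t,U_t)\mid w_j(t)]\big|\le C_0\rho^j\quad\text{for all }j\ge0.$$

Infinite memory and vanishing transition probabilities are allowed.

### 4.1 A corrected estimator

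Let $\psi_{xy}=\mathbb E[P_{t,x}P_{t,y}U_t]$. Block $(x,y)$ of $G$ consists of the first $p+1$ columns of $\psi_{xy}$. Block $x$ of $b$ is the last column of $\sum_y\psi_{xy}$. Define

$$h_t^{xy}(f_1,f_2,f_3)=f_1f_2U_t+(I_{t,x}-f_1)f_2f_3+(I_{t,y}-f_2)f_1f_3.$$

Put $\ell=\lceil\log^2n\rceil$, $m=\ell^4$ and $n'=\lfloor n/\ell^2\rfloor$. These choices do not involve $\rho$. They serve the asymptotic argument and are not meant as finite sample recommendations.

**Step 1** Divide the training times $2\ell i$, $1\le i\le3n'$, into three fixed groups of size $n'$.

**Step 2** For $w\in\mathcal X^\ell$ and each group, find the longest initial segment of $w$ shared by at least $m$ of the training words $w_\ell(t)$. Over all times in the group that share it, average $I_{t,x}$ in group 1, $I_{t,y}$ in group 2 and $U_t$ in group 3. Call the results $\hat f_1(w),\hat f_2(w),\hat f_3(w)$.

**Step 3** Estimate $\psi_{xy}$ by averaging $h_t^{xy}(\hat f_1,\hat f_2,\hat f_3)$, with the functions evaluated at $w_\ell(t)$, over $2\ell(3n'+1)\le t\le n$. Assemble $\check G$ and $\check b$ from these estimates. Set $\check\theta=\check G^{-1}\check b$, or $\check\theta=0$ if this is undefined.

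### 4.2 Theoretical properties of the corrected estimator

Assemble $G_t$ and $b_t$ in the same way from $h_t^{xy}(P_{t,x},P_{t,y},\mathbb E[U_t\mid\mathcal G_{t-1}])$. Put $\varphi_t=G^{-1}(b_t-G_t\theta_*)$.

**Theorem 4.1** *Assume (A1′), (A3) and (A4) with $N\rho^4<1$. Then*

$$\sqrt n(\check\theta-\theta_*)=n^{-1/2}\sum_{t=1}^n\varphi_t+o_P(1)\ \Rightarrow\ \mathcal N(0,\Sigma),\qquad\Sigma=\sum_{t\in\mathbb Z}\mathbb E[\varphi_0\varphi_t^T].$$

**Theorem 4.2** *Let $q$ be regular and $N\rho^4>1$. Put $\sigma=\log(1/\rho)/\log N<1/4$, and let $\kappa>4\sigma/(4\sigma+1)$. There are constants in (A1′), (A3) and (A4), with this $\rho$, such that over the corresponding class*

$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup\ \mathbb P\big[|\tilde\theta-\theta_*|\ge n^{-\kappa}\big]\ge1/2.$$

*In particular, this holds for some $\kappa<1/2$.*

## 5 Conclusions

The DC-AR least squares estimator is consistent without separation of contexts or compactness. Under mixing and moment conditions alone, its logarithmic rate is the minimax rate in the cases covered by both Theorems 3.1 and 3.2. Under geometric mixing and forgetting, $N\rho^4=1$ is the boundary for $\sqrt n$-estimation.

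We have not determined the exact rate at $\nu=4$ or for $N\rho^4\ge1$. Quantizers chosen from the data are also not covered.

## References

[1] Alicki, R. and Fannes, M. (2004). Continuity of quantum conditional information. *J. Phys. A* **37**, L55–L57.

[2] Barron, A. (1985). *Logically Smooth Density Estimation*. PhD thesis, Stanford University.

[3] Belloni, A. and Oliveira, R.I. (2017). Approximate group context tree. *Ann. Statist.* **45**, 355–385.

[4] Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* **50**, 381–393.

[5] Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23**, 11–29.

[6] Bühlmann, P. and Ferrari, F. (2003). Dynamic combination of models for nonlinear time series. Research report, ETH Zürich.

[7] Bühlmann, P. and Wyner, A. (1999). Variable length Markov chains. *Ann. Statist.* **27**, 480–513.

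[8] Csiszár, I. and Talata, Z. (2006). Context tree estimation for not necessarily finite memory processes, via BIC and MDL. *IEEE Trans. Inform. Theory* **52**, 1007–1016.

[9] Ferrari, F. and Wyner, A. (2003). Estimation of general stationary processes by variable length Markov chains. *Scand. J. Statist.* **30**, 459–480.

[10] Garivier, A. and Leonardi, F. (2011). Context tree selection: a unifying view. arXiv:1011.2424.

[11] Garivier, A. and Lerasle, M. (2011). Oracle approach and slope heuristic in context tree estimation. arXiv:1111.2191.

[12] Ibragimov, I. and Linnik, Yu. (1971). *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff.

[13] McClean, A., Balakrishnan, S., Kennedy, E. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

[14] Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

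[15] Oliveira, R.I. (2015). Stochastic processes with random contexts: a characterization, and adaptive estimators for the transition probabilities. arXiv:1309.2819.

[16] Rissanen, J. (1983). A universal data compression system. *IEEE Trans. Inform. Theory* **29**, 656–664.

[17] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

[18] Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* **22**, 94–116.

## Appendix A: The context algorithm

Notation introduced in a proof is local to it. Constants $c,C>0$ may change from line to line.

**Proof of Proposition 2.1.** Step 1 uses Barron's (1985) code length inequality; see Csiszár and Talata (2006) for coding arguments in tree selection. The deviation bound in Step 3 is of the kind used by Garivier and Leonardi (2011) and Belloni and Oliveira (2017).

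*Step 1: the fitted tree has few leaves.* Let $\mathcal L$ be the set of leaves $v$ of $\hat\tau$ with $|v|>k$ and $n_v^+=n_v$, and let $L=\operatorname{card}(\mathcal L)$. The last condition excludes at most one leaf.

Let $\mathcal W$ consist of these leaves, their parents and all words of length $k$. Assign each $t\in(k,n]$ to the longest $w\in\mathcal W$ with $t\in A_w$. This gives at most $N^k+2L$ classes $\Gamma_w$.

For a set of times $\Gamma$, let $\Lambda(\Gamma)=\max_\pi\sum_{t\in\Gamma}\log\pi_{X_t}$, the maximum being over probability vectors. Each $A_w$ is the disjoint union of $\Gamma_w$ and the sets $A_v$, where $v$ runs over the nearest descendants of $w$ in $\mathcal W$. Hence

$$\Lambda(\Gamma_w)+\sum_v\Lambda(A_v)-\Lambda(A_w)\ge\sum_vn_v\mathrm{KL}(\hat p_v,\hat p_w).$$

Sum over $w\in\mathcal W$. The left side telescopes, and each leaf in $\mathcal L$ contributes at least $K_n$ to the right side. Since $P_t^{(k)}$ is constant on $A_w$ for $|w|=k$, we get

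$$\sum_w\Lambda(\Gamma_w)\ge K_nL+\sum_{t>k}\log P^{(k)}_{t,X_t}.\tag{A.1}$$

To bound the left side, call a *scheme of size* $l\ge0$ any list of $l$ triples $(j,t',t'')\in\{1,\dots,n\}^3$ with $k<j\le t'$ and $j<t''$. A triple activates the word $w_{j-1}(t')$ from time $t'$ on, and the word $w_j(t'')$ from time $t''$ on. Words of length $k$ are always active.

Assign each time $t>k$ to the longest active word $w$ with $t\in A_w$. Predict $X_t$ by Laplace's add-one rule, using the earlier times assigned to that word. The resulting probability vector $Q_t$ depends only on $X_1,\dots,X_{t-1}$. Therefore $\prod_{t>k}Q_{t,X_t}/P_{t,X_t}$ has expectation at most one.

Give each scheme of size $l$ the weight $2^{-l-1}n^{-3l}$. The weights sum to at most one. By Markov's inequality, with probability at least $1-\gamma/3$, all schemes satisfy

$$\sum_{t>k}\log\frac{Q_{t,X_t}}{P_{t,X_t}}\le3l\log n+l\log2+\log(6/\gamma).\tag{A.2}$$

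One scheme of size $L$ activates each leaf in $\mathcal L$, and each parent of such a leaf, at the first time in its set $A_w$. Its classes are exactly the $\Gamma_w$. On a class $\Gamma$ of size $r<n$ with letter counts $r_x$, Laplace's rule assigns probability

$$\binom{r+N-1}{N-1}^{-1}\frac{\prod_xr_x!}{r!}\ge n^{-(N-1)}e^{\Lambda(\Gamma)}.$$

Put $S=\sum_{t>k}\log(P_{t,X_t}/P^{(k)}_{t,X_t})$. Then (A.1) and (A.2) yield

$$L\{K_n-(2N+1)\log n-\log2\}\le S+(N-1)N^k\log n+\log(6/\gamma).$$

We have $\mathbb ES\le n\delta_k$ and $\mathbb Ee^{-S}\le1$, so $\mathbb ES^+\le n\delta_k+1$. Thus, with probability at least $1-2\gamma/3$,

$$L+1+N^k\le Cna^2/\log n.\tag{A.3}$$

*Step 2: approximation terms.* For $t>k$, put $v_t=w_{\max(k,|\hat c_t|)}(t)$, $D_t=I_t-P_t$ and $R_t=P_t-P_t^{(k)}$. Writing $\bar D_w$ and $\bar R_w$ for averages over $A_w$,

$$\hat P_t-P_t=(\hat p_{\hat c_t}-\hat p_{v_t})+(\bar R_{v_t}-R_t)+\bar D_{v_t}.\tag{A.4}$$

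The first term is a sum of increments $\hat p_w-\hat p_{wu}$ over words $wu\notin\hat\tau$ of length at most $k$. Each such word satisfies $n_{wu}|\hat p_{wu}-\hat p_w|^2\le2K_n$. This follows from Pinsker's inequality if the word was pruned, and from $n_{wu}\le1$ otherwise. Minkowski's inequality gives

$$\sum_{t>k}|\hat p_{\hat c_t}-\hat p_{v_t}|^2\le\Big(\sum_{j\le k}\sqrt{2K_nN^j}\Big)^2\le Cna^2.$$

For $j\ge k$, the sets $A_w$ with $|w|=j$, together with the singletons $\{t\}$ for $k<t\le j$, form successively finer partitions of $(k,n]$. Doob's maximal inequality on this finite set gives

$$\sum_{t>k}|\bar R_{v_t}|^2\le4\sum_{t>k}|R_t|^2.$$

Since $\mathbb E|R_t|^2\le2\delta_k$, the right side is at most $Cna^2$ with probability at least $1-\gamma/3$. By Chebyshev's inequality, the first two terms of (A.4) then satisfy bounds of the form (2.1).

*Step 3: the noise term.* Fix $j<t'\le n$, $r\le n$ and a letter $x$. Sum $D_{t,x}$ over the first $r$ times $t\in[t',n]$ with $w_j(t)=w_j(t')$, or over all of them if there are fewer. This selection is predictable. By the Azuma–Hoeffding inequality, the sum exceeds $\sqrt{2r\log n}$ in absolute value with probability at most $2n^{-4}$. A union bound shows that, with probability at least $1-2N/n$,

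$$|\bar D_w|^2\le2N\log(n)/n_w\quad\text{whenever }n_w\ge1.$$

Every $v_t$ belongs to the tree $\hat\tau\cup\{w:|w|\le k\}$, which has at most $L+1+N^k$ leaves. For $M>0$, consider the nodes of this tree with $n_w\le M$ that have no proper ancestor with this property. They form an antichain, so there are at most $L+1+N^k$ of them. Hence

$$\operatorname{card}\{t>k:n_{v_t}\le M\}\le(L+1+N^k)M.$$

Taking $M=2N\log(n)/z^2$ and using (A.3) gives a bound of the form (2.1) for the last term of (A.4). □

**Proof of Lemma 2.2.** Write $\mathcal I$ for mutual information, $H$ for entropy and $X_i^j=(X_i,\dots,X_j)$. By stationarity, $\delta_k=\mathcal I(X_k;\mathcal G_{-1}\mid X_0^{k-1})$. Applying the chain rule forwards and then backwards,

$$\sum_{k=0}^r\delta_k=\mathcal I(X_0^r;\mathcal G_{-1})=\sum_{g=0}^r\mathcal I(X_g;\mathcal G_{-1}\mid X_{g+1}^r).$$

We bound each term independently of $r$, in the spirit of Alicki and Fannes (2004). Let $\pi$ be the law of $X_g$ given $(\mathcal G_{-1},X_{g+1}^r)$, and $\pi'$ its law given $X_{g+1}^r$. The $g$th term equals $\mathbb E[H(\pi')-H(\pi)]$.

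The joint law of $(X_{-\infty}^{-1},X_g^r)$ is within $\beta(g+1)$ of the product law in total variation. Redrawing $X_g$ from $\pi'$ preserves the product law and does not increase this distance. The triangle inequality gives $\mathbb E\|\pi-\pi'\|_{TV}\le2\beta(g+1)$.

Entropy on the simplex is Hölder continuous of every order $\vartheta<1$. By Jensen's inequality, the $g$th term is at most $C\beta(g+1)^\vartheta$. This is summable for $\vartheta>1/a_\beta$. The remaining claims follow because $\delta_k$ is nonincreasing. □

## Appendix B: Proofs

### Proof of Theorem 3.1

For a probability vector $\pi$, put

$$T_t(\pi)=\big(\pi\pi^T\otimes W_tW_t^T,\ \pi\otimes W_tY_t\big),\qquad V_t=|W_t|^2+Y_t^2.$$

Then $|T_t(\pi)|\le CV_t$ and $|T_t(\pi)-T_t(\pi')|\le CV_t|\pi-\pi'|$. By (A3) and the normal equations, it suffices to prove the assertions for $n^{-1}\sum_{t>s}T_t(\hat P_t)-(G,b)$. Adding or deleting terms with $t\le n/\log n$ changes this by $O_P(1/\log n)$.

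Since $|\hat P_t-P_t|\le2$, integrating (2.1) gives, for $r\ge1$ and $r\ne2$,

$$\Big(n^{-1}\sum_{t>k}|\hat P_t-P_t|^r\Big)^{1/r}=O_P\big(a^{\min(1,2/r)}\big),\tag{B.1}$$

uniformly in $k$ and in the process.

(i) Take $r=1$, and let $n\to\infty$ and then $k\to\infty$. The average of $|\hat P_t-P_t|$ tends to zero in probability. For every $M$,

$$V_t|\hat P_t-P_t|\le M|\hat P_t-P_t|+2V_t1_{[V_t>M]}.$$

As $V_t$ is integrable, we may replace $\hat P_t$ by $P_t$. The ergodic theorem completes the argument.

(ii) Take $k=\min(d_n,\lfloor\log n/(2\log N)\rfloor)$ and $r=\nu/(\nu-2)\ne2$. Then $r$ is conjugate to $\nu/2$, and $\min(1,2/r)=2\alpha$. Hölder's inequality, (B.1) and $\mathbb E|P_t-P_t^{(k)}|^2\le2\delta_k$ give

$$n^{-1}\sum_{t>k}V_t|\hat P_t-P_t|=O_P(a^{2\alpha}),\qquad\mathbb E\big[V_t|P_t-P_t^{(k)}|\big]\le C\delta_k^\alpha.$$

It remains to compare the average of $T_t(P_t^{(k)})$ with its mean. This variable is a function of $Y_{t-k-p},\dots,Y_t$. Its part on $\{V_t>n^{1/4}\}$ has mean norm $O(n^{-(\nu-2)/8})$. The average of the remaining part has variance at most $Cn^{-1/2}(k+p+\sum_g\beta(g))$.

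The total error is thus $O_P(a^{2\alpha}+1/\log n)$, uniformly over the class. By Lemma 2.2, $a^2=O(1/k)$ uniformly, and $a^2=o(1/k)$ for each fixed process. □

### Preliminaries for the lower bounds

Choose $y_x$ and $\eta>0$ with $[y_x-2\eta,y_x+2\eta]\subset q^{-1}(x)$. We shall construct letters $X_t$ and tags $T_t\in\{-1,0,1\}$, and set

$$Y_t=y_{X_t}+\eta(T_t+\zeta_t).\tag{B.2}$$

The $\zeta_t$ are i.i.d. uniform on $(-1,1)$ and independent of everything else. Given all letters and tags, the last $p$ coordinates of $W_t$ have bounded mean and covariance $(\eta^2/3)\mathrm{Id}$. Hence

$$G\succeq c\,\mathbb E[P_tP_t^T]\otimes\mathrm{Id}.\tag{B.3}$$

We use Le Cam's method with a null law $\mathbb P_0$, whose best parameter is $\theta^0$, and laws $\mathbb P_F$ indexed by tables $F$ of signs. Suppose that the matrices $G_F$ are bounded and that:

- (a) $|b_F-G_F\theta^0|\ge c\,r_n$ for every $F$;
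- (b) the total variation distance between $\mathbb P_0$ and the uniform mixture of the $\mathbb P_F$, restricted to $Y_1,\dots,Y_n$, tends to zero.

By (a), every $\theta_*(\mathbb P_F)$ is at distance at least $2c'r_n$ from $\theta^0$. Applying (b) to the event $\{|\tilde\theta-\theta^0|<c'r_n\}$ shows that, under one of these laws, $\tilde\theta$ has error at least $c'r_n$ with probability at least $1/2-o(1)$.

### Proof of Theorem 3.2

The construction hides a sign that can be decoded from the quantized past when $F$ is known, although the sample is too short to detect $F$. Steps 1–5 treat $\nu\ge4$.

*Step 1: a one-dependent sequence.* Put $L=\lceil3\log_2n\rceil\ge3$ and $\varepsilon=1/(8\sqrt L)$. For $i\in\mathbb Z$, take the following independent primitive variables:

- fair signs $A_i,D_i,S_i,B_i'$;
- a sign $R_i'$ with mean $2\varepsilon$;
- a Bernoulli variable $M_i$ with mean $1/L$.

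Call $i$ a *marker* if $M_i=1$, and a *long marker* if in addition $M_{i-1}=\dots=M_{i-L+1}=0$. Put $R_i=S_iR_i'$. For $F:\{\pm1\}^L\to\{\pm1\}$, define under $\mathbb P_F$

$$B_i=\begin{cases}S_iS_{i-1},&M_i=0,\\ S_i\,F(A_{i-L+1},\dots,A_i)\prod_{j=i-L+1}^iD_j,&i\text{ a long marker},\\ B_i',&\text{otherwise}.\end{cases}$$

Under $\mathbb P_0$, use $B_i'$ at long markers too. The sequence $V_i=(M_i,A_i,D_i,B_i,R_i,S_i)$ is stationary and has three further properties.

First, $(V_i)_{i\ge2}$ is independent of $(V_i)_{i\le0}$. To see this, condition on the primitive variables of index at most $0$, and let $j$ be the first marker from index $2$ on. Every component of $(V_i)_{i\ge2}$ other than $B_j$ is a function of $S_1$ and the primitive variables of index at least $2$. If $j-L+1\ge2$, so is $B_j$. Otherwise $B_j$ equals $B'_j$ or contains the factor $D_1$, and is a fair sign independent of the other components. The conditional law therefore does not depend on the conditioning.

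Second, $(V_{i-1},V_i)$ has the same law under $\mathbb P_F$ and $\mathbb P_0$. At most one of the two indices is a long marker, and under $\mathbb P_F$ its $B$-value contains the independent factor $D_{i-2}$.

Third, if $F$ is uniformly random, the law of $n+1$ consecutive $V_i$ is within $(n+1)^22^{-L}=o(1)$ of the null law in total variation. Indeed, different long markers use disjoint windows of the $A_i$. Except with at most this probability, these windows show distinct words. The corresponding values of $F$ are then independent fair signs, as under the null law.

*Step 2: the letters.* Encode the signs $+1,-1$ as the letters $1,0$. Write $V_i$ as the *frame*

$$1,1,0,\ \ 2,3,\dots,N-1,\ \ M_i,0,\ A_i,0,\ D_i,0,\ B_i,\underbrace{0,\dots,0}_{p+1},\ R_i,0,$$

read forwards in time. The stretch $2,\dots,N-1$ is empty if $N=2$. Independently append one more $0$ to each frame with probability $1/2$, and concatenate the frames.

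Let $J_t$ be the position of $X_{t-1}$ within its frame. This is an irreducible aperiodic finite Markov chain whose law does not depend on $n$ or $F$. Take it stationary and independent of $(V_i)$, and give index $0$ to the frame covering time $0$. The pattern $1,1$ occurs only at the start of a frame, so $J_t$ is $\mathcal G_{t-1}$-measurable.

Set $T_t=S_i$ at the position of $R_i$, and $T_t=0$ elsewhere. Then (B.2) defines a bounded stationary process. The third property in Step 1 gives (b).

*Step 3: the assumptions.* Suppose that $g$ is at least twice the maximal frame length. Given $(J_t)$, the $V_i$ used up to time $0$ and those used from time $g$ on are independent. Counted from the frames covering times $0$ and $g$, their laws do not depend on $(J_t)$. Thus $\beta(g)$ is bounded by the corresponding coefficient of $(J_t)$, and (A1′) holds with fixed constants.

Every letter is certain to appear at some position of the frame. Hence $\mathbb E[P_tP_t^T]\succeq c\,\mathrm{Id}$, and (B.3) gives (A3).

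*Step 4: the weights.* Let $E_t$ be the event that time $t$ carries some $R_i$. On $E_t$, put $\hat S_t=\mathbb E[S_i\mid\mathcal G_{t-1}]$. Given the preceding letters, $M_i$ is Bernoulli with mean $1/L$, and $A_i,D_i,B_i$ are fair. With $e_x$ denoting unit vectors,

$$P_t=\bar P(J_t)+\varepsilon1_{E_t}\hat S_t(e_1-e_0).$$

The function $\bar P$ is common to all our laws, and equals $(e_0+e_1)/2$ on $E_t$.

Let $i'\le i$ be the latest marker. Under $\mathbb P_F$, the past determines $S_i$ whenever $i'$ is long. Therefore

$$\mathbb E_F[\hat S_t^2\mid E_t]\ge(1-1/L)^{L-1}\ge1/e.$$

Under $\mathbb P_0$, the past determines $S_iS_{i'}$. Its only information about $S_{i'}$ consists of the noisy copies $S_{i'}R_j'$, $i'\le j<i$. These are independent given $S_{i'}$, each carries mutual information at most $4\varepsilon^2$, and $\mathbb E(i-i')\le L$. Pinsker's inequality gives

$$\mathbb E_0[\hat S_t^2\mid E_t]\le8\varepsilon^2L=1/8.$$

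*Step 5: separation.* One coordinate of $b-G\theta$ is $\Psi(\theta)=\mathbb E[P_{t,1}(Y_t-Z_t^T\theta)]$. Let $\bar\Psi$ be the same expression with $\bar P(J_t)$ in place of $P_t$ throughout. It involves at most two consecutive frames, so by Step 1 it is common to all our laws.

On $E_t$, the vector $W_t$ depends only on the noise $\zeta$. Moreover,

$$\mathbb E[1_{E_t}\hat S_t]=0,\qquad\mathbb E[1_{E_t}\hat S_ty_{X_t}]=O(\varepsilon),\qquad\mathbb E[1_{E_t}\hat S_tT_t]=\mathbb E[1_{E_t}\hat S_t^2].$$

Expanding in $\varepsilon$ gives, uniformly in $F$ and in bounded $\theta$,

$$\Psi(\theta)=\bar\Psi(\theta)+\varepsilon\eta\,\mathbb P[E_t]\,\mathbb E[\hat S_t^2\mid E_t]+O(\varepsilon^2).$$

The parameter $\theta^0$ is bounded and $\Psi_0(\theta^0)=0$. Since $1/e>1/8$, Step 4 gives $\Psi_F(\theta^0)\ge c\varepsilon$ for large $n$. This is (a) with $r_n=L^{-1/2}$.

*Step 6: the case $2<\nu<4$, $p\ge1$.* Label the letters so that cell $0$ contains a half-line, and let $H=\pm L^{1/\nu}$ lie in that half-line. Let $\Lambda\ge1$ be a constant chosen below.

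Modify the construction by setting $\varepsilon=0$, removing all tags, and putting $R_i=S_i$ at markers. In marker frames only, replace $y_0$ in (B.2) by $H$ at the position just before $R_i$. In these frames, also replace $y_0$ by $\Lambda H$ at the position of $R_i$ if the letter there is $0$.

The three properties in Step 1, condition (b) and the mixing argument are unchanged. Large values occur with probability $O(1/L)$, so $\mathbb E|Y_t|^\nu$ stays bounded. Their contribution to $\mathbb EY_t^2$ tends to zero. Restricting the argument for (B.3) to the event that $W_t$ contains no large value gives (A3). Thus $|\theta^0|$ and $G_F$ are eventually bounded by constants independent of $\Lambda$.

Under $\mathbb P_0$, we now have $P_t=\bar P(J_t)$ always. The same holds under $\mathbb P_F$, except on the event $E'_t$ that $t$ carries the $R_i$ of a long marker, where $P_t=I_t$. We have $\mathbb P[E_t']\ge c/L$, and on $E_t'$ the letters $0$ and $1$ are equally likely.

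Use the coordinate $\Psi(\theta)=\mathbb E[P_{t,0}Y_{t-1}(Y_t-Z_t^T\theta)]$. On $E_t'$, we have $Y_{t-1}=H+O(1)$ and $|W_t|\le C|H|$. Also,

$$\mathbb E[(I_{t,0}-\tfrac12)Y_t\mid E_t']=\Lambda H/4+O(1).$$

Comparing with $\bar\Psi=\Psi_0$ as before,

$$\Psi_F(\theta^0)\ge\mathbb P[E_t']\,H^2\big(\Lambda/4-C-o(1)\big),$$

where $C$ does not depend on $\Lambda$. A sufficiently large fixed $\Lambda$ gives (a) with $r_n=L^{-(1-2/\nu)}$. □

### Proof of Theorem 4.1

Enlarge $\rho$ if necessary, so that $N^{-1/2}<\rho<N^{-1/4}$. Fix $x,y$ and one entry of $U_t$. Let $\pi$ be the law of $w_\ell(t)$. Let $f=(f_1,f_2,f_3)$ be the conditional means of $I_{t,x}$, $I_{t,y}$ and that entry, given $w_\ell(t)$. They are bounded by (A4). We claim that the average of

$$D_t=h_t^{xy}(\hat f)-h_t^{xy}(f)$$

over the evaluation times is $o_P(n^{-1/2})$.

The $3n'$ training segments $(Y_{t-\ell},\dots,Y_t)$ and the evaluation segment are separated by lags of at least $\ell$. Their joint law is therefore within $3n'\beta(\ell)=o(1)$ of the product law in total variation (Yu, 1994). We may treat them as independent.

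*Step 1: bias and noise.* For a word $v$ of length at most $\ell$, let $\pi(v)$ be its probability, and let $r(v)$ count the training words in a given group that begin with $v$. By Chernoff's inequality, outside an event of probability at most $3(\ell+1)n'e^{-m/4}$, all groups satisfy $r(v)\ge n'\pi(v)/2$ whenever $n'\pi(v)\ge2m$.

Condition on training words with this property. Then

$$r(v)\ge m\ \Rightarrow\ \frac{\pi(v)}{r(v)}\le\frac2{n'},\qquad r(v)<m\ \Rightarrow\ \pi(v)<\frac{2m}{n'}.\tag{B.4}$$

Write $e_j=\hat f_j-f_j=B_j+\xi_j$, where $B_j$ is the conditional mean of $e_j$. We have $\xi_j(w)=\sum_i\omega_{ji}(w)\epsilon_{ji}$, where the $\epsilon_{ji}$ are independent and centred with bounded variances. The weights lie in $[0,1/m]$ and sum to one. In particular, $\mathbb E\xi_j(w)^2\le C/m$.

If the segment selected for $w$ has length $i$, then $|B_j(w)|\le C\rho^i$ by (A4). For $i<\ell$, (B.4) shows that such $w$ have total probability at most $2N^{i+1}m/n'$. With $J=\lfloor\log_N(n'/m)\rfloor$, we obtain

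$$\int B_j^2\,d\pi\le C\rho^{2J}+\frac{Cm}{n'}\sum_{i<J}(N\rho^2)^i\le C\rho^{2J}=o(n^{-1/2}).\tag{B.5}$$

The last step uses $N\rho^4<1$.

A training word has $\ell+1$ initial segments, so (B.4) also gives $\int\omega_{ji}\,d\pi\le2(\ell+1)/n'$. For any random function $H$ independent of the noise in group $j$, the Cauchy–Schwarz inequality yields

$$\mathbb E\Big(\int\xi_jH\,d\pi\Big)^2\le C\sum_i\mathbb E\Big(\int\omega_{ji}H\,d\pi\Big)^2\le\frac{C\ell}{n'}\,\mathbb E\int H^2d\pi.\tag{B.6}$$

*Step 2: the mean of $D_t$.* Direct expansion shows that, given all training data, $D_t$ has mean

$$-\int\big(e_1e_2f_3+e_1e_3f_2+e_2e_3f_1+2e_1e_2e_3\big)\,d\pi.$$

Substitute $e_j=B_j+\xi_j$. The terms containing no $\xi_j$ are $o(n^{-1/2})$ by (B.5), since the $B_j$ are bounded.

Every other term has the form $\int\xi_jH\,d\pi$, where $H$ contains a bias or noise factor from another group. By independence and Step 1, $\mathbb E\int H^2d\pi\le C/m$. Thus (B.6) bounds its second moment by $C\ell/(n'm)=o(1/n)$.

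*Step 3: fluctuations of $D_t$.* Given the training data, $D_t$ is a function of $Y_{t-\ell},\dots,Y_t$. Its second moment is at most $C\sum_j\int e_j^2d\pi=O_P(1/m)$. Its $L^{\nu/2}$ norm is at most $C(1+\max|\hat f_3|)=O_P(n)$.

For lags up to $2\ell$, bound covariances by the second moment. For larger lags, use Davydov's inequality $|\mathrm{Cov}(A,B)|\le C\beta(g)^{1-4/\nu}\|A\|_{\nu/2}\|B\|_{\nu/2}$ for variables separated by $g$. The conditional variance of the average of $D_t$ is then

$$O_P\big(\ell/(nm)+ne^{-c\ell}\big)=o_P(1/n).$$

This proves the claim.

*Step 4: the limit.* Replacing $f$ by the conditional means given $\mathcal G_{t-1}$ changes $h_t^{xy}$ by $O(\rho^\ell)$ in $L^2$. Hence $(\check G,\check b)$ equals the average of $(G_t,b_t)$ over the evaluation times, up to $o_P(n^{-1/2})$. Also $\mathbb E(G_t,b_t)=(G,b)$.

We use the following case of Ibragimov and Linnik (1971, Theorem 18.6.2). Suppose that a stationary functional of a geometrically strongly mixing sequence has a moment of order above two. Suppose also that it is approximated in $L^2$ by functions of finite windows, with geometrically decreasing error. Then its autocovariances are summable and it satisfies the central limit theorem, with a possibly degenerate limit.

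By (A1′) and (A4), this applies to every linear functional of $(G_t,b_t)$. Including the $o(n)$ omitted times changes the average by $o_P(n^{-1/2})$. The delta method for $(G,b)\mapsto G^{-1}b$ completes the proof. □

### Proof of Theorem 4.2

*Step 1: construction.* Let $Q(x|u)=(1-\omega)/N+\omega1_{[x=u]}$ and $q_0=Q(u|u)$. Choose $\omega>0$ so small that $q_0<\rho^4$ and

$$\frac{4\sigma_0}{4\sigma_0+1}<\kappa,\qquad\text{where }\sigma_0=\frac{\log\rho}{\log q_0}.$$

Let $k$ be the least integer with $(\rho^4q_0)^k\le(n\log n)^{-2}$, and put $\varepsilon=\rho^k$. Then

$$k=O(\log n),\qquad nq_0^k\le1,\qquad\varepsilon^2=n^{-4\sigma_0/(4\sigma_0+1)+o(1)}.$$

Under $\mathbb P_0$, let $X_t$ be the stationary chain with kernel $Q$, and let the tags be independent fair signs. For $F:\mathcal X^{k-1}\to\{\pm1\}$, put

$$\xi_t=F(w_{k-1}(t))\big(1_{[X_{t-k}=X_{t-k+1}]}-q_0\big),\qquad\chi_t=1_{[X_t=0]}-Q(0|X_{t-1}).$$

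Under $\mathbb P_F$, multiply the null transition probability of $(X_t,T_t)$ by $1+\varepsilon\xi_t(T_t+\chi_t)$. This factor lies in $[1-2\varepsilon,1+2\varepsilon]$ and has null conditional mean one.

Since $Q$ is symmetric, $\xi_t$ has null conditional mean zero given the last $k-1$ letter–tag pairs. Summing out the oldest pair shows that the null law of $k$ consecutive pairs is invariant for the new kernel. Use this law to make $\mathbb P_F$ stationary, and define $Y_t$ by (B.2).

*Step 2: the assumptions.* We have $P_t=Q(\cdot|X_{t-1})+O(\varepsilon)$, and $Q$ is nonsingular. Thus (B.3) gives (A3).

Given the letters, the tags are independent with means $\varepsilon\xi_t/(1+\varepsilon\xi_t\chi_t)$. So $\mathbb E[(I_t,U_t)\mid\mathcal G_{t-1}]$ depends only on the last $k+p$ letters, and is within $C\rho^k$ of a function of the last $p+1$ letters. As $Y_t$ is bounded, (A4) holds with fixed constants.

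For mixing, generate each step so that with probability $1-2\varepsilon$ it is a null step. A null step repeats the last letter with probability $\omega$ and otherwise draws a uniform letter. Run two copies from arbitrary pasts with common randomness. Once their last $k$ letters agree, they agree forever. The probability of any disagreement from time $g$ on is therefore at most $\omega^g+2\varepsilon(g+k)$.

Fix $\rho_1\in(\max(\omega,\rho),1)$. This bound is at most $C\rho_1^g$ for $g\le k$, and at most $\rho_1^k$ for $g=k$ when $n$ is large. Restarting every $2k$ steps gives $\beta(2jk)\le\rho_1^{jk}$. Hence $\beta(g)\le C\rho_1^{g/4}$ for all $g$, which is (A1′).

*Step 3: separation.* The null parameter $\theta^0$ has intercepts $y_x$ and zero slopes. Under $\mathbb P_F$, the conditional mean of $Y_t$ given all past letters, tags and noise is $Z_t^T\theta^0+\eta\varepsilon\xi_t$. One coordinate of $b_F-G_F\theta^0$ is therefore

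$$\eta\varepsilon\,\mathbb E_F[P_{t,0}\xi_t]=\eta\varepsilon^2\,\mathbb E_0\big[Q(0|X_{t-1})\{1-Q(0|X_{t-1})\}\xi_t^2\big]\ge c\varepsilon^2.$$

Here we used that $w_k(t)$ has its null law, so that the term of first order vanishes and $\mathbb E\xi_t^2=q_0(1-q_0)$. This is (a) with $r_n=\varepsilon^2$.

*Step 4: indistinguishability.* Let $F$ be uniformly random. The first $k$ pairs have the null law, and the remaining likelihood factorizes over the entries of $F$. Let $N_t$ count the times $u\in(k,t)$ with $w_{k-1}(u)=w_{k-1}(t)$.

Each such time changes the posterior log odds of $F(w_{k-1}(t))$ by $O(\varepsilon)$. The posterior mean of this entry before time $t$ is thus $O(\varepsilon N_t)$. The chain rule and $\mathrm{KL}\le\chi^2$ bound the divergence of the mixture from $\mathbb P_0$ by $C\varepsilon^4\sum_{t\le n}\mathbb EN_t^2$, with expectation under the mixture.

Under the mixture, every letter has conditional probability at most $q_0(1+2\varepsilon)$. Revealing letters in order shows that a window of length $k-1$ matches a specified earlier window with probability at most $Cq_0^k$, even if the two overlap.

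For $u<u'<t$ with $t-u'\ge k$, the two later windows are disjoint, so all three windows agree with probability at most $Cq_0^{2k}$. There are $O(nk)$ other pairs $u\le u'<t$. Hence

$$\mathbb EN_t^2\le C(nkq_0^k+n^2q_0^{2k})\le Cnkq_0^k.$$

The divergence is at most $Cn^2k(\rho^4q_0)^k=O(1/\log n)$, and Pinsker's inequality gives (b). Since $n^{-\kappa}=o(\varepsilon^2)$, the theorem follows. □
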